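# The Price of Fewer Unsafe Plays: A Kraft Inequality for Safe Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far bounds on unsafe play in safe multi-armed bandits can be lowered. A proposed bound, which may be any function of the horizon and of the arm's mean risk, is compatible with a given order of regret if and only if it satisfies a Kraft-type inequality. The characterisation is exact up to a horizon-independent number of plays, and up to a constant factor in regret.

In particular, logarithmic regret is compatible with $(\log T+\frac12\log\log T+O(1))/d$ plays of an unsafe arm, where $d$ is its KL divergence from the risk threshold. The coefficient $\frac12$ cannot be lowered, and dropping this term raises the regret to order $\log^{3/2}T$. In standard bandits the corresponding term is negative.

We also settle two questions of Chen, Gangrade & Saligrama. Their best-performing method, with BayesUCB quantile $1/(t+1)$, has regret $\Theta(\log^3T)$ when the optimal arm lies on the safety boundary. Their sampled safety index has logarithmic regret on all instances exactly when its slack factor is at least $2$.

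## 1 Introduction

In the safe bandit problem of Chen et al. (2022), arm $k$ returns a reward of mean $\mu^k$ and a safety-risk of mean $\nu^k$. It is unsafe if $\nu^k$ exceeds a given level $\alpha$. With $\mu^*$ the best mean reward among safe arms, a learner that plays $A_1,A_2,\dots$ is charged the regret
$$\mathcal R_T:=\sum_{t\le T}\max(\mu^*-\mu^{A_t},\ \nu^{A_t}-\alpha).$$
Chen et al. give strategies with logarithmic regret that play an unsafe arm at most $(1+o(1))\log T/d(\nu^k\|\alpha)$ times in the mean. They also show that this leading constant is optimal for unsafe Bernoulli arms of high reward. This leaves open which bounds on unsafe play can actually be promised, and at what cost.

**Exposure Budgets.** Suppose that a trial protocol states, for each trial size and each level of toxicity, how many patients may on average receive a drug that toxic. Such a budget forces the learner to abandon drugs on limited evidence. If the best drug has risk exactly $\alpha$, it will occasionally imitate each of the toxicity levels, and will then be abandoned for a long time. The chances of these imitations add up, and we show that their sum determines the regret.

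Our contributions are as follows.

**A Characterisation of All Budgets.** Theorem 3 gives a necessary and sufficient condition for a budget to be compatible with a regret rate. The budget need not be regular in any way. Every attainable pair is attained by a doubly optimistic strategy.

**Exact Exchange Rates.** Consider the promise of $(\log T+c\log\log T+O(1))/d(\nu^k\|\alpha)$ plays. For $p\ge1$, it is compatible with regret $O(\log^pT)$ exactly when $c+p\ge3/2$. If the $O(1)$ must be uniform over instances, the condition is $c+p\ge5/2$. Thus the second-order term in the unsafe plays governs the order of the regret.

**Sharp Thresholds for Standard Indices.** We find exactly which tunings of the three safety indices of Chen et al. give logarithmic regret on all instances.

| Safety index | Logarithmic iff | Regret on the boundary otherwise |
|---|---|---|
| KL-UCB, rate $\log t+c\log\log t$ | $c\ge3/2$ | $\Theta(\log^{5/2-c}T)$ |
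| BayesUCB, quantile $1/(t\log^ct)$ | $c\ge2$ | $\Theta(\log^{3-c}T)$ |
| Posterior sample, slack $\lambda\,\mathrm{Dev}\sqrt{\log t}$, $\lambda>0$ | $\lambda\ge2$ | $\Theta(T^{1-\lambda^2/4}/\sqrt{\log T})$ |

Their main experiments use $c=0$ in the first two rows.

### 1.1 Related Work

**Safe Bandits.** Chen et al. (2022) and Kagrecha et al. (2020) prove logarithmic upper bounds and first-order lower bounds. First-order bounds cannot distinguish the budgets above, which share the same leading term. Trade-offs between regret and violation near the $\sqrt T$ scale are shown by Gangrade et al. (2024) for linear bandits, and by Aggarwal (2026) for online learning with noisy constraints. Both use a pair of instances. Our lower bound has to add up the contributions of about $\log^{3/2}T$ instances at each horizon.

**Second-Order Terms in Standard Bandits.** Without constraints, a negative term of order $\log\log T$ is attainable (Honda & Takemura, 2015; Garivier et al., 2022), and Garivier et al. (2019) give a lower bound of this order. Garivier & Cappé (2011) recommend dropping the $\log\log t$ term from the exploration rate in practice. Kaufmann (2018) proves asymptotic optimality for rates of order $\log(t/N)$, where $N$ counts the arm's plays. Safety indices do not allow such savings.

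**Open-Ended Tests and Coding.** The closest work concerns sequential tests of power one. For a level $\delta$ and a fixed compact interval of alternatives away from the null, Pollak (1978) showed that the minimax information needed is $\log\frac1\delta+\frac12\log\log\frac1\delta+O(1)$. Our coefficient $\frac12$ has the same origin. Fellouris & Tartakovsky (2012) sharpen this result and treat fixed finite sets of weighted alternatives. Farrell (1964) studies alternatives that approach the null at a fixed level, and Agrawal et al. (2025) give general first-order bounds in both regimes.

Here we treat arbitrary budgets, over alternatives that multiply and approach the null as the level vanishes, and we convert the result into regret. The entropy argument follows the converses of universal coding (Rissanen, 1984).

## 2 Definitions and Setup

Fix $\alpha\in(0,1)$ and $K\ge1$. An instance assigns to each arm $k\in[0:K]$ a law of (reward, risk) on $[0,1]^2$, with means $(\mu^k,\nu^k)$. Arm $0$ is a placebo that always returns $(0,0)$, as suggested by Chen et al., and the learner knows this. Strategies may be randomised, and do not know the horizon.

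Let $k^*$ be a safe arm of largest mean reward. Let $N_t^k$ count the plays of arm $k$ in rounds $1,\dots,t$, and let $\mathcal U_t$ count the plays of all unsafe arms. We write $d(x\|y)$ for the Bernoulli KL divergence, and set $d_>(x\|y)=d(x\|y)$ if $x>y$, and $0$ otherwise. Constants in $O,\Omega,\Theta$ may depend on the instance.

**Boundary Instances.** A *boundary instance* is one in which arm $1$ is the only optimal arm and its risk is $\mathrm{Bern}(\alpha)$. Let $g>0$ be the least per-round regret of the other arms. We write $\mathbb P_\nu$ for the instance obtained by changing the risk of arm $1$ to $\mathrm{Bern}(\nu)$, keeping the conditional law of its reward given its risk. The boundary instance itself is $\mathbb P_\alpha$.

**Cells.** Let $\mathbb D=\{4,8,16,\dots\}$, and abbreviate $L=\log t$. We measure excess risk by
$$\theta(x):=1-\sqrt{\frac{1-x}{1-\alpha}}.$$
This increases from $0$ to $1$ on $[\alpha,1]$, where it is comparable to $x-\alpha$. For $t\in\mathbb D$, define the *cells*
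$$I_{t,j}:=\big\{\nu: e^{-(j+1)/\sqrt L}<\theta(\nu)\le e^{-j/\sqrt L}\big\},\qquad 0\le j<J_t:=\big\lfloor\sqrt L\log(\sqrt t/L)\big\rfloor.$$
Risks in one cell are hard to tell apart from $L/d(\nu\|\alpha)$ samples. Note that $J_t\le L^{3/2}$ and $J_t\sim\frac12L^{3/2}$. The union $V_t$ of the cells contains every $\nu$ with $\theta(\nu)>eL/\sqrt t$, and all its members have $\theta(\nu)>L/\sqrt t$.

**Budgets.** A *budget* is any family of functions $\ell_t:V_t\to[0,\infty]$, $t\in\mathbb D$. A strategy *meets* $\ell$ if there is a constant $C$ such that
$$\mathbb E[N_t^k]\le\frac{\ell_t(\nu^k)+C}{d(\nu^k\|\alpha)}$$
for all instances, all $t\in\mathbb D$, and all arms with $\nu^k\in V_t$. The *Kraft sum* of the budget is
$$Z_t(\ell):=\sum_{j<J_t}\ \sup_{\nu\in I_{t,j}}e^{-\ell_t(\nu)}.$$

**Remark.** A budget depends on an arm only through its mean risk. Our results therefore concern the safety term $d(\nu^k\|\alpha)$ in the bounds of Chen et al. An arm that also has low reward may be discarded sooner.

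## 3 Doubly Optimistic Play Under a Budget

We use the doubly optimistic template of Chen et al. Each arm is first played once. In each later round $u$, a safety rule produces a permissible set $\Pi_u$, which always contains the placebo. The learner plays the member of $\Pi_u$ with the largest KL-UCB reward index
$$U_u^k:=\max\{q\ge\hat\mu^k: N_{u-1}^k\,d(\hat\mu^k\|q)\le\log u+3\log\log u\},$$
where $\hat\mu^k$ is the current empirical reward. Only the safety rule will vary.

Let $X_i^k$ be the risk observed at the $i$th play of arm $k$. For $q\in(\alpha,1)$, set
$$\Lambda_n^k(q):=\sum_{i\le n}\Big(X_i^k\log\frac q\alpha+(1-X_i^k)\log\frac{1-q}{1-\alpha}\Big).$$
Our rule runs one of Wald's one-sided tests for each cell, with the budget as its threshold.

> **Algorithm 1: Doubly Optimistic Play with Budget $\ell$**
>
> 1. Let $q_{t,j}$ be the lower endpoint of $I_{t,j}$, and let $h_{t,j}=\min\{3\log t,\ \inf_{I_{t,j}}\ell_t\}$.
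> 2. For $k\ge1$ and $t\in\mathbb D$, let $\tau_t^k$ be the first $n\ge1$ such that $\Lambda_n^k(q_{t,j})\ge h_{t,j}$ for some $j<J_t$.
> 3. In round $u$, exclude arm $k\ge1$ from $\Pi_u$ iff $N_{u-1}^k\ge\tau_t^k$ for some $t\in\mathbb D$ with $t\ge u$.

Thus a test for horizon $t$ suspends an arm through round $t$. It wrongly suspends $k^*$ with probability at most $e^{-h_{t,j}}$, and this costs at most $t$ rounds. The following is shown in §B.

**Theorem 1.** *Algorithm 1 meets $\ell$, with a constant that depends only on $\alpha$. On every instance,*
$$\mathbb E[\mathcal R_T]\le\sum_{t\in\mathbb D}\min(t,T)\,Z_t(\ell)+O(\log T),$$
*where the last term does not depend on $\ell$.*

## 4 Lower Bound

Theorem 1 takes a union bound over all cells and horizons. Our main result is that no strategy can improve on this union bound by more than a constant factor. Given a strategy and a boundary instance, define
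$$\ell_t^\circ(\nu):=d(\nu\|\alpha)\,\mathbb E_\nu[N_t^1],\qquad\eta_t:=\mathbb P_\alpha(N_t^1\le t/4).$$

**Theorem 2.** *For each $b\in(0,1)$ there are $C$ and $t_0$, depending only on $\alpha$ and $b$, such that the following holds. For every strategy, every boundary instance, and every $t\in\mathbb D$ with $t\ge t_0$,*
$$\eta_t\ge\min\big\{t^{-b},\ Z_t(\ell^\circ)/C-t^{-2}\big\}.$$
*Further, $\mathbb E_\alpha[\mathcal R_T]\ge\frac g4\sum_{t\in\mathbb D,\,t\le T}t\,\eta_t$.*

The idea is that a learner which rarely abandons a safe arm must sample an unsafe arm many times. These samples locate its risk to within a few cells. Different cells therefore account for essentially different ways of wrongly abandoning arm $1$, and their probabilities add. This theorem and its two consequences below are proved in §C.

**Theorem 3.** *Let $\rho(T)\ge\log T$, and suppose that $\rho(T)/T^a$ is eventually nonincreasing for some $a\in(0,1)$. For any budget $\ell$, the following are equivalent.*

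1. *Some strategy meets $\ell$ and has $\mathbb E[\mathcal R_T]=O(\rho(T))$ on every instance.*
2. *$\sum_{t\in\mathbb D,\,t\le T}t\,Z_t(\ell)=O(\rho(T))$.*

The most natural guarantees have the form
$$\mathbb E[N_T^k]\le\frac{\log T+c\log\log T+C}{d(\nu^k\|\alpha)}\quad\text{for all unsafe }k\text{ and all }T\ge4.\tag{1}$$

**Corollary 4.** *Let $p\ge1$ and $c\in\mathbb R$, and consider strategies with regret $O(\log^pT)$ on every instance.*

*(a) One of them satisfies (1) on every instance, with $C$ depending on the instance, iff $c\ge\frac32-p$. For smaller $c$, and any boundary instance, each of them violates (1) under $\mathbb P_\nu$ for Lebesgue-almost every $\nu\in(\alpha,1]$, whatever the value of $C$.*

*(b) One of them satisfies (1) on every instance with a single $C$ iff $c\ge\frac52-p$.*

So a strategy that attains $\log T/d(\nu^k\|\alpha)+O(1)$ unsafe plays cannot have logarithmic regret.

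**Remark.** If the learner is told the horizon $T\in\mathbb D$ and need only meet the budget there, Theorems 1 and 2 apply with $\ell_t=\infty$ for $t\ne T$. Only one term of the sum remains, and the threshold in (a) becomes $\frac12-p$. Not knowing the horizon thus costs $\log\log T/d(\nu^k\|\alpha)$ unsafe plays.

## 5 Frequentist and Bayesian Safety Indices

We now turn to the safety rules of Chen et al. Consider an arm $k\ge1$ with $n$ plays and total risk $s$ before round $t$. For the Bayesian rules, risks are taken to be Bernoulli.

### 5.1 KL-UCB and BayesUCB

The KL-UCB rule permits the arm iff $n\,d_>(s/n\|\alpha)\le\gamma_t$. The BayesUCB rule permits it iff $s=0$ or the $\delta_t$-quantile of $\mathrm{Beta}(s,n-s+1)$ is at most $\alpha$. Equivalently, it requires $\mathbb P(\mathrm{Bin}(n,\alpha)\ge s)\ge\delta_t$.

Theorem 2 turns upper bounds on unsafe play into lower bounds on regret. In §D we use this to find the exact order of regret of both rules.

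**Theorem 5.** *(a) Let $\gamma_t=\log t+c\log\log t+O(1)$ be positive and nondecreasing. Under the KL-UCB rule, every unsafe arm satisfies*
$$d(\nu^k\|\alpha)\,\mathbb E[N_T^k]\le\gamma_T+\log(1/\alpha).$$
*The regret is $O(\log T+\log^{5/2-c}T)$ on every instance. If $c<3/2$, it is $\Theta(\log^{5/2-c}T)$ on every boundary instance.*

*(b) Let $\delta_t=\Theta(1/(t\log^ct))$ be nonincreasing and less than $1/2$. Under the BayesUCB rule, every unsafe arm satisfies*
$$d(\nu^k\|\alpha)\,\mathbb E[N_T^k]\le\log(1/\delta_T)+\log(1/\alpha).$$
*The regret is $O(\log T+\log^{3-c}T)$ on every instance. If $c<2$, it is $\Theta(\log^{3-c}T)$ on every boundary instance.*

*For Bernoulli bandits, the same holds if the arm is chosen from $\Pi_t$ by Thompson sampling on the rewards.*

Chen et al. ask for an analysis of the schedule $\delta_t=1/(t+1)$. Part (b) shows that its unsafe plays have the optimal leading constant, without the factor $3/2$ in their Theorem 4. Its regret, however, is not logarithmic.

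The proof gives $\eta_t=\Omega(\log^2t/t)$ for this schedule. This is consistent with the rare, very large outliers that they report on an instance with $\nu^{k^*}=\alpha$. Fan & Glynn (2021) study related heavy tails in standard bandits.

### 5.2 Thompson Sampling with Slack

Chen et al. also propose drawing a fresh score from $\mathrm{Beta}(s+1,n-s+1)$ in each round. The arm is permitted iff the score is at most $\alpha+\lambda\,\mathrm{Dev}\sqrt{\log t}$, where $\mathrm{Dev}$ is the standard deviation of this Beta law. They leave the tuning of $\lambda$ open, and their preliminary simulations favour $\lambda<1/2$.

The score carries the noise of both the data and the posterior draw. A boundary arm is therefore rejected with probability about $t^{-\lambda^2/4}$, which suggests a threshold at $\lambda=2$. We prove this in §E.

**Theorem 6.** *(a) If $\lambda\ge2$, this rule has regret $O(\log T)$ on every instance. If $0<\lambda<2$, its regret is $\Theta(T^{1-\lambda^2/4}/\sqrt{\log T})$ on every boundary instance.*

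*(b) Let $K=1$, and let arm $1$ have reward $1$ and risk $\mathrm{Bern}(\nu)$, with $\nu\in(\alpha,1)$. Then $\mathbb E[N_T^1]/\log T$ converges to the unique $\kappa$ satisfying*
$$\kappa\,d_>\Big(\nu\,\Big\|\,\alpha+\lambda\sqrt{\nu(1-\nu)/\kappa}\Big)=1.$$
*As $\nu\downarrow\alpha$, we have $\kappa\,d(\nu\|\alpha)\to(1+\lambda/\sqrt2)^2$.*

Hence, in the limit of small safety gaps, every tuning with logarithmic regret makes at least $3+2\sqrt2\approx5.83$ times as many unsafe plays as necessary.

## A Notation and Common Tools

We regard the samples of each arm as drawn in advance. When the arm is clear, we drop its superscript and write $Y_n=X_1+\dots+X_n$ and $\hat\nu_n=Y_n/n$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that do not depend on $t$, $T$ or $n$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Divergences.** We have
$$d(x\|y)\ge(1-\alpha)(\theta(x)-\theta(y))^2\qquad\text{for all }x,y\in[0,1],\tag{2}$$
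$$d(x\|y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{4(1-\alpha)}\alpha(\theta(x)-\theta(y))^2\qquad\text{for }\alpha\le y<x\le1.\tag{3}$$
The first is the Hellinger bound $d(x\|y)\ge(\sqrt{1-x}-\sqrt{1-y})^2$. The second is the $\chi^2$ bound, followed by $x-y\le2\sqrt{1-y}\,(\sqrt{1-y}-\sqrt{1-x})$. Together they show that, for $\gamma>0$,
$$e^{-1/\sqrt\gamma}\,\theta(x)\le\theta(q)<\theta(x)\quad\Longrightarrow\quad d(x\|q)\le\frac4{\alpha\gamma}\,d(x\|\alpha).\tag{4}$$

**Likelihood Ratios.** Fix $q\in(\alpha,1)$ and $h\ge0$, and note that $\Lambda_n(q)=n\,(d(\hat\nu_n\|\alpha)-d(\hat\nu_n\|q))$. For an arm of mean risk $\nu\le\alpha$, convexity gives
$$\mathbb E\,e^{\Lambda_1(q)}\le\nu\frac q\alpha+(1-\nu)\frac{1-q}{1-\alpha}\le1.$$
So Ville's inequality for nonnegative supermartingales yields
$$\mathbb P(\exists n:\Lambda_n(q)\ge h)\le e^{-h}\qquad\text{for safe arms.}\tag{5}$$
For any arm, the increments of $\Lambda_n(q)$ are bounded, are at most $\log(1/\alpha)$, and have mean $d(\nu\|\alpha)-d(\nu\|q)$. If this mean is positive, Wald's identity gives
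$$\mathbb E\big[\min\{n\ge1:\Lambda_n(q)>h\}\big]\le\frac{h+\log(1/\alpha)}{d(\nu\|\alpha)-d(\nu\|q)}.\tag{6}$$

**Decomposition of Regret.** The KL-UCB analysis (Garivier & Cappé, 2011; see also Chen et al., 2022, App. B) shows that if $\mu^k<\mu^*$, then under any sampling rule,
$$\sum_{t\le T}\Big(\mathbb P(U_t^{k^*}<\mu^*)+\mathbb P(A_t=k,\ U_t^k\ge\mu^*)\Big)=O(\log T).$$
Here and below, sums over rounds omit the initial plays. Let $\mathcal D_t$ be the event that $U_t^{k^*}>U_t^k$ for all $k\in\Pi_t\setminus\{k^*\}$. If $A_t=k$ and $U_t^k<\mu^*\le U_t^{k^*}$, then $\mathcal D_t$ holds and $k^*\notin\Pi_t$. Each round costs at most $1$, so every doubly optimistic strategy satisfies
$$\mathbb E[\mathcal R_T]\le\mathbb E[\mathcal U_T]+\sum_{t\le T}\mathbb P(\mathcal D_t,\ k^*\notin\Pi_t)+O(\log T).\tag{7}$$

For Thompson sampling on Bernoulli rewards, Chen et al. (2022, Apps. C and D) show that $\sum_{t\le T}\mathbb P(A_t=k,\ k^*\in\Pi_t)=O(\log T)$ whenever $\mu^k<\mu^*$ and $\Pi_t$ is determined by the history. In that case (7) holds with $\mathcal D_t$ omitted.

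**Binomial Tails.** Let $\xi_n(s,x)=\mathrm{sgn}(s-nx)\sqrt{2n\,d(s/n\|x)}$. Zubkov & Serov (2013) show that, for $x\in(0,1)$ and integers $0\le s<n$,
$$\Phi(\xi_n(s,x))\le\mathbb P(\mathrm{Bin}(n,x)\le s)\le\Phi(\xi_n(s+1,x)).\tag{8}$$
At the two extreme values they use exact probabilities, which imply (8) because $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$.

## B Proof for Doubly Optimistic Play Under a Budget

*Proof of Theorem 1.* We treat unsafe arms first, and then the optimal arm.

*Unsafe arms.* By construction, $N_t^k\le\tau_t^k$. Suppose that $\nu^k\in I_{t,j}$ and $L\ge8/\alpha$. Apply (6) with $q=q_{t,j}$, and (4) with $\gamma=L$. Since $h_{t,j}\le3L$,
$$d(\nu^k\|\alpha)\,\mathbb E[N_t^k]\le\Big(h_{t,j}+\log\frac1\alpha\Big)\Big(1+\frac8{\alpha L}\Big)\le h_{t,j}+\frac{24}\alpha+2\log\frac1\alpha.$$
If $L<8/\alpha$, the left side is at most $e^{8/\alpha}\log(1/\alpha)$. As $h_{t,j}\le\ell_t(\nu^k)$, the budget is met. Every unsafe risk lies in $V_t$ for large $t$, so we also get $\mathbb E[\mathcal U_T]=O(\log T)$, uniformly in $\ell$.

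*The optimal arm.* The placebo is never excluded, so assume that $k^*\ge1$. By (5),
$$\mathbb P(\tau_t^{k^*}<\infty)\le\sum_{j<J_t}e^{-h_{t,j}}\le Z_t(\ell)+J_tt^{-3}.$$
The tests for horizon $t$ exclude $k^*$ in at most $\min(t,T)$ of the first $T$ rounds. Since $\sum_{t\in\mathbb D}J_tt^{-2}<\infty$, the claim follows from (7). ∎

## C Proofs for the Lower Bound

Fix $t\in\mathbb D$ and write $N=N_t^1$. In the following lemma and in §C.1, constants and the meaning of "large $t$" depend only on $\alpha$ and $b$.

**Lemma 7.** *Let $t$ be large, and suppose that $\eta_t\le t^{-b}$. There is an integer-valued function $\hat J$ of the history up to round $t$ with the following property. Whenever $\nu\in I_{t,j}$ and $\ell_t^\circ(\nu)\le3L$,*
$$\mathbb P_\nu(N>t/4)\le A/L\qquad\text{and}\qquad\mathbb E_\nu|\hat J-j|\le C_1,$$
*where $A=12/(1-\alpha)$ and $C_1$ is a constant.*

We derive the results of §4 from this lemma, and prove it in §C.3.

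### C.1 Proof of Theorem 2

If $N_t^1\le t/4$, then at least $t/4$ of the rounds in $(t/2,t]$ are spent on other arms. These intervals are disjoint for $t\in\mathbb D$, which proves the regret bound.

For the first claim, we may assume that $\eta_t\le t^{-b}$. Let $\mathcal J$ index the cells on which $\inf\ell_t^\circ<3L$. In each such cell, choose $\nu_j$ so that $\ell_j:=\ell_t^\circ(\nu_j)$ is at most $3L$ and within $1$ of the infimum. Set $W=\sum_{j\in\mathcal J}e^{-\ell_j}$. The other cells contribute at most $J_tt^{-3}\le t^{-2}$, so
$$Z_t(\ell^\circ)\le eW+t^{-2}.$$
It suffices to show that $W\le C(\eta_t+t^{-2})$, and we may assume that $\mathcal J$ is nonempty.

Let $P_j$ and $P$ be the laws of the history $\mathscr H$ up to round $t$ under $\mathbb P_{\nu_j}$ and $\mathbb P_\alpha$. By the chain rule, $D(P_j\|P)=\ell_j$. Draw an index $J$ with probabilities $w_j=e^{-\ell_j}/W$, and then draw $\mathscr H$ from $P_J$. Let $\bar P=\sum_jw_jP_j$. Writing $H$ for entropy and $I$ for mutual information, we can evaluate $\sum_jw_j\ell_j$ in two ways:
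$$H(J)-\log W=\sum_jw_j\ell_j=I(J;\mathscr H)+D(\bar P\|P).$$
Therefore
$$\log W=H(J\mid\mathscr H)-D(\bar P\|P).\tag{9}$$

For the first term, compare the law of $J-\hat J$ with the law proportional to $e^{-|i|}$ on $\mathbb Z$. Gibbs' inequality and Lemma 7 give
$$H(J\mid\mathscr H)\le H(J-\hat J)\le\mathbb E|J-\hat J|+\log\sum_{i\in\mathbb Z}e^{-|i|}\le C_1+1.$$
For the second term, apply data processing to the event $\{N\le t/4\}$. By Lemma 7,
$$D(\bar P\|P)\ge(1-A/L)\log(1/\eta_t)-\log2.$$
Substituting these into (9), and using $L>A$ for large $t$,
$$W\le2e^{C_1+1}(\eta_t+t^{-2})^{1-A/L}\le2e^{C_1+1+2A}(\eta_t+t^{-2}).\qquad∎$$

### C.2 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Assume statement 2. Then $Z_t(\ell)\lesssim\rho(t)/t$, so for large $T$,
$$T\sum_{t\in\mathbb D,\,t>T}Z_t(\ell)\lesssim\rho(T)\sum_{t\in\mathbb D,\,t>T}(T/t)^{1-a}\lesssim\rho(T).$$
Theorem 1 now gives statement 1.

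Assume statement 1, and fix a boundary instance. The regret bound of Theorem 2 gives $\eta_t=O(t^{a-1})$. Hence $\eta_t<t^{-b}$ for large $t$, where $b=(1-a)/2$. The two parts of Theorem 2 then yield
$$\sum_{t\in\mathbb D,\,t\le T}t\,Z_t(\ell^\circ)=O(\rho(T)).\tag{10}$$
So far we have used only the regret guarantee. Since the strategy also meets $\ell$, we have $Z_t(\ell)\lesssim Z_t(\ell^\circ)$, and statement 2 follows. ∎

*Proof of Corollary 4.* We use the fact that $\sum_{t\in\mathbb D,\,t\le T}\log^xt=O(\log^pT)$ iff $x+1\le p$.

(a) Take $\ell_t(\nu)=(L+c\log L)_++\log(1/\theta(\nu))$. Then
$$t\,Z_t(\ell)\le L^{-c}\sum_{j\ge0}e^{-j/\sqrt L}\le2L^{1/2-c}.$$
If $c\ge\frac32-p$, Theorem 3 gives (1) for large $T\in\mathbb D$. Since $N_T^k$ is nondecreasing, enlarging $C$ extends this to all $T\ge4$.

Conversely, fix a boundary instance. For $m\in\mathbb N$, let $B_m$ be the closed set of $\nu$ such that $\theta(\nu)\ge1/m$ and $\ell_t^\circ(\nu)\le L+c\log L+m$ for all $t\in\mathbb D$. Suppose that some $B_m$ has positive measure. For large $t$ it lies in $V_t$. Each cell has length at most $2/\sqrt L$, so $B_m$ meets $\Omega(\sqrt L)$ cells. Thus $t\,Z_t(\ell^\circ)\gtrsim L^{1/2-c}$, and (10) forces $c\ge\frac32-p$. For smaller $c$, the set $\bigcup_mB_m$ is therefore null.

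(b) If (1) holds with a single $C$, then $t\,Z_t(\ell^\circ)\gtrsim J_tL^{-c}\asymp L^{3/2-c}$ for large $t$. So (10) forces $c\ge\frac52-p$. Sufficiency follows from Theorem 5(a), whose proof does not use this corollary. ∎

### C.3 Proof of Lemma 7

Write $\theta=\theta(\nu)$, and recall that $\theta>L/\sqrt t$. By (2),
$$\mathbb E_\nu[N]\le\frac{3L}{(1-\alpha)\theta^2}\le\frac{3t}{(1-\alpha)L}.$$
Markov's inequality gives the first claim.

*The arm is sampled many times.* Let $\zeta=\alpha b/8$ and $n=\lfloor\zeta L/\theta^2\rfloor$. Take an integer $0\le m\le\min(n,t/4)$. The event $\{N\le m\}$ is determined by the first $m$ samples of arm $1$, the samples of the other arms, and the learner's randomness. By (3), the likelihood ratio of one sample of arm $1$ has second moment at most $1+4\theta^2/\alpha$ under $\mathbb P_\alpha$. The Cauchy–Schwarz inequality gives
$$\mathbb P_\nu(N\le m)^2\le e^{4m\theta^2/\alpha}\,\eta_t\le t^{b/2}\,t^{-b}.$$
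If $n\ge t/4$, then the choice $m=t/4$ contradicts the first claim for large $t$. So we may take $m=n$, and
$$\mathbb P_\nu(N\le n)\le t^{-b/4}.$$

*The samples locate the cell.* The maximal form of Chernoff's bound states that, for $x>0$,
$$\mathbb P_\nu(\exists i\ge m: d(\hat\nu_i\|\nu)\ge x)\le2e^{-mx}.$$
It follows by applying Ville's inequality to the likelihood ratios of the at most two means at divergence $x$ from $\nu$. Let $Q=\sup_{i>n}|\theta(\hat\nu_i)/\theta-1|$. Taking $m=n+1$ and using (2),
$$\mathbb P_\nu(Q>y)\le2e^{-(1-\alpha)\zeta Ly^2}.$$
In particular, $\sqrt L\,\mathbb E_\nu[Q]$ is bounded by a constant.

Define
$$\hat J=\min\big\{J_t,\ \big\lfloor\sqrt L\log(1/\theta(\hat\nu_N))\big\rfloor\big\}$$
if $N\ge1$ and $\hat\nu_N>\alpha$, and $\hat J=J_t$ otherwise. Recall that $j=\lfloor\sqrt L\log(1/\theta)\rfloor$. On the event $\{N>n,\ Q\le1/2\}$ we have $|\hat J-j|\le1+2\sqrt L\,Q$. In all cases, $|\hat J-j|\le L^{3/2}$. Hence
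$$\mathbb E_\nu|\hat J-j|\le1+2\sqrt L\,\mathbb E_\nu[Q]+L^{3/2}\big(t^{-b/4}+2t^{-(1-\alpha)\zeta/4}\big),$$
which is bounded by a constant. ∎

## D Proofs for KL-UCB and BayesUCB

Let $G_n=n\,d_>(\hat\nu_n\|\alpha)=\sup_{q\in(\alpha,1)}\Lambda_n(q)$. Bounds of the following type are known (e.g. Garivier, 2013), and we include a short proof after that of the theorem.

**Lemma 8.** *For a safe arm, $t\ge3$ and $\gamma\ge8/\alpha$,*
$$\mathbb P\Big(\max_{n\le t}G_n>\gamma\Big)\le e^{4/\alpha}\sqrt\gamma\,(\log t)\,e^{-\gamma}.$$

*Proof of Theorem 5.* (a) Since $\gamma_t$ is nondecreasing, $N_T^k\le\min\{n\ge1:G_n>\gamma_T\}$. Applying (6) and letting $q\to\nu^k$ gives the bound on unsafe plays.

By Lemma 8, $\mathbb P(k^*\notin\Pi_t)\lesssim L^{3/2-c}/t$. The upper bound on regret follows from (7).

On a boundary instance, the bound on unsafe plays gives $Z_t(\ell^\circ)\ge\alpha J_te^{-\gamma_t}$. Theorem 2 with $b=1/2$ then gives $t\,\eta_t\gtrsim L^{3/2-c}$ for large $t\in\mathbb D$. Summing over $t$ proves the lower bound.

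(b) Let $p_n$ be the probability that a $\mathrm{Bin}(n,\alpha)$ variable is at least the observed $Y_n$. Chernoff's bound gives $p_n\le e^{-G_n}$. The bound on unsafe plays follows as in (a).

Define $\tilde\gamma_t>0$ by $\Phi(-\sqrt{2\tilde\gamma_t})=\delta_t$. The Gaussian tail estimate gives
$$\tilde\gamma_t=\log t+(c-\tfrac12)\log\log t+O(1).$$
If $Y_n=0$ then $p_n=1$. Otherwise, (8) gives
$$\Phi(-\xi_n(Y_n,\alpha))\le p_n\le\Phi(-\xi_n(Y_n-1,\alpha)).\tag{11}$$
By the left inequality, exclusion in round $t$ implies that $G_n>\tilde\gamma_t$. So the upper bound of (a) applies with $c-\frac12$ in place of $c$.

For the lower bound, let $\alpha<\nu\le(1+\alpha)/2$ and $B=\log\frac{1+\alpha}\alpha$. Changing one observed risk from $1$ to $0$ lowers $\Lambda_n(\nu)$ by at most $B$. Hence $\Lambda_n(\nu)>\tilde\gamma_t+B$ implies that $Y_n\ge1$ and
$$n\,d_>\big((Y_n-1)/n\,\big\|\,\alpha\big)>\tilde\gamma_t.$$
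By (11), this implies that $p_n<\delta_t$, so the arm gets no further play up to round $t$. Now (6) gives
$$\ell_t^\circ(\nu)\le\tilde\gamma_t+B+\log(1/\alpha).$$
These values of $\nu$ meet all but $O(\sqrt L)$ cells. Therefore $t\,Z_t(\ell^\circ)\gtrsim L^{2-c}$ for large $t$, and we conclude as in (a).

These arguments used the reward index only through (7), and did not use $\mathcal D_t$. They therefore also cover Thompson sampling on the rewards. ∎

*Proof of Lemma 8.* Define $q_j$ by $\theta(q_j)=e^{-j/\sqrt\gamma}$, for $1\le j\le\sqrt\gamma\log t$. Suppose that $G_n>\gamma$ for some $n\le t$. By (3), $\theta(\hat\nu_n)^2>\alpha\gamma/(4t)>1/t$. So the index $j=1+\lfloor\sqrt\gamma\log(1/\theta(\hat\nu_n))\rfloor$ lies in the above range. By (4),
$$\Lambda_n(q_j)\ge G_n\Big(1-\frac4{\alpha\gamma}\Big)>\gamma-\frac4\alpha.$$
The claim follows from (5) and a union bound over $j$. ∎

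## E Proofs for Thompson Sampling with Slack

Consider an arm with $n\ge1$ plays and total risk $s$. Put $\beta=\lambda\sqrt L$ and $x=\min(1,\alpha+\beta\,\mathrm{Dev})$. The probability that the arm is permitted in round $t$ is
$$\pi(n,s,t)=\mathbb P(\mathrm{Bin}(n+1,x)\ge s+1),$$
which is nondecreasing in $t$. It lies between $x\,\mathbb P(\mathrm{Bin}(n,x)\ge s)$ and $\mathbb P(\mathrm{Bin}(n,x)\ge s)$. With $M(n,s,t)=n\,d_>(s/n\|x)$, Chernoff's bound and (8) therefore give
$$\alpha\,\Phi(-\sqrt{2M})\le\pi\le e^{-M}.\tag{12}$$
The main estimate is the following.

**Lemma 9.** *For a safe arm of mean risk $\nu$, let $r_n=1-\pi(n,Y_n,t)$ and $\omega(t)=t^{1-\lambda^2/4}/\sqrt{\log t}$. For large $t$,*
$$\sum_{1\le n\le2t}\mathbb E\Big[\min\Big(t,\frac{r_n}{1-r_n}\Big)\Big]\lesssim1+\omega(t).$$
*If $\nu=\alpha$ and $\lambda<2$, then also $\sum_{1\le n\le t/2}\mathbb E[r_n]\gtrsim\omega(t)$.*

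### E.1 Proof of Theorem 6

*Unsafe arms.* Consider an arm of mean risk $\nu>\alpha$ in any instance, and let
$$\psi(y)=y\,d_>\Big(\nu\,\Big\|\,\alpha+\lambda\sqrt{\nu(1-\nu)/y}\Big).$$
This function is continuous, rises from $0$ to $\infty$, and is strictly increasing where positive. So $\psi(\kappa)=1$ has a unique solution.

Fix $\kappa'>\kappa$. By continuity, there is an $\varepsilon>0$ such that, for large $T$, we have $M(n,s,T)\ge n/\kappa'$ whenever $n\ge\kappa'\log T$ and $|s/n-\nu|\le\varepsilon$. For these $n$, Hoeffding's inequality, (12), and a union bound over rounds give
$$\mathbb P(N_T>n)\le2e^{-2n\varepsilon^2}+Te^{-n/\kappa'}.$$
Summing over $n$ yields $\mathbb E[N_T]\le\kappa'\log T+O(1)$. In particular, $\mathbb E[\mathcal U_T]=O(\log T)$ on every instance.

Now take the instance of part (b), and fix $0<\kappa'<\kappa$. By the strong law, together with the bound $M\le n\log(1/\alpha)$ for small $n$, almost surely
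$$\limsup_{T\to\infty}\ \max_{n\le\kappa'\log T}\frac{M(n,Y_n,T/2)}{\log T}\le\psi(\kappa')<1.$$
By (12), there is an $\varepsilon'>0$ such that, for large $T$, the arm is permitted with probability at least $T^{-1+\varepsilon'}$ in each round after $T/2$ in which it has at most $\kappa'\log T$ plays. Its reward index is $1$, which exceeds that of the placebo, so it is played whenever permitted. Conditionally on the risk sequence, the mean further time needed to exceed $\kappa'\log T$ plays is thus $o(T)$. Hence $\mathbb P(N_T\ge\kappa'\log T)\to1$, and so $\mathbb E[N_T]/\log T\to\kappa$.

Finally, fix $w>0$ and put $y=w^2\nu(1-\nu)/(\nu-\alpha)^2$. As $\nu\downarrow\alpha$,
$$\psi(y)\to(w-\lambda)_+^2/2\qquad\text{and}\qquad y\,d(\nu\|\alpha)\to w^2/2.$$
The first limit crosses $1$ at $w=\lambda+\sqrt2$. Monotonicity of $\psi$ completes the proof of (b).

*Upper bound on regret.* The placebo is always permitted, so assume that $k^*\ge1$, and condition on its samples. Consider the rounds $u\in(t,2t]$ in which $\mathcal D_u$ holds and $k^*$ has $n$ previous plays. The event $\mathcal D_u$ does not involve the current score of $k^*$. In each such round, $k^*$ is therefore permitted with conditional probability at least $1-r_n$, and it is then played.

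As in the waiting-time argument of Agrawal & Goyal (2013), the mean number of these rounds in which $k^*$ is rejected is at most $\min(t,r_n/(1-r_n))$. By (7) and Lemma 9,
$$\mathbb E[\mathcal R_T]\lesssim\log T+\sum_{t\in\mathbb D,\,t\le T}\omega(t).$$
This is $O(\log T)$ for $\lambda\ge2$, and $O(\omega(T))$ for $\lambda<2$.

*Lower bound on regret.* Take a boundary instance. For each $n$, draw in advance the first score that arm $1$ receives after its $n$th play. Let $E_n$ be the event that this score exceeds $\alpha+\lambda\,\mathrm{Dev}\sqrt{\log T}$.

If $N_T^1>T/2$, then each $E_n$ with $n\le T/2$ that occurs gives a distinct round in which arm $1$ is not played. Otherwise, there are at least $T/2$ rounds in which it is not played. In both cases,
$$\mathcal R_T\ge g\sum_{1\le n\le T/2}\mathbf 1\{E_n\}.$$
Lemma 9 with $t=T$ completes the proof. ∎

### E.2 Proof of Lemma 9

If $\nu=0$, then $r_n\le(1-\alpha)^{n+1}$ and the claim is immediate. If $0<\nu<\alpha$, lowering the level from $\alpha$ to $\nu$ can only increase $r_n$. So we assume that $\nu=\alpha$.

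*Few samples: $n\le L^3$.* Let $f$ be a log-concave density with mean $0$ and variance $1$, and let $F$ be its distribution function. Then $f\le1$ and $f(0)\ge1/8$ (Lovász & Vempala, 2007, Lemma 5.5). Since $f$ integrates to one, $f(\pm16)\le1/16\le f(0)/2$. By concavity, $\log f$ decreases at rate at least $a_0=(\log2)/16$ as one moves outwards from $[-16,16]$. We claim that, for large $\beta$ and all $z$ with $f(z)>0$,
$$f(z)\,\frac{1-F(z+\beta)}{F(z+\beta)}\le Ce^{-a_0\beta/2},\tag{13}$$
with an absolute constant $C$. If $z>-\beta/2$, this follows from $f\le1$ and the exponential decay of $1-F$. If $z\le-\beta/2$, it follows from
$$F(z+\beta)\ge\int_{z+\beta/2-17}^{z+\beta/2-16}f\ \ge\ f(z)\,e^{a_0(\beta/2-17)}.$$

The law $\mathrm{Beta}(s+1,n-s+1)$ is log-concave. Its density at $\alpha$ equals $(n+1)\,\mathbb P(Y_n=s)$, and $1/\mathrm{Dev}\le2(n+2)$. Applying (13) to its standardisation and summing over $s$ gives
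$$\mathbb E\Big[\frac{r_n}{1-r_n}\Big]\lesssim n\,e^{-a_0\beta/2}.$$
The total over $n\le L^3$ is $O(L^6e^{-a_0\lambda\sqrt L/2})=O(1)$.

*Many samples: $L^3<n\le2t$.* By Hoeffding's inequality, $|\hat\nu_n-\alpha|>\sqrt{L/n}$ has probability at most $2t^{-2}$. These events contribute at most $4$ to the first sum of the lemma.

For the remaining values $s$ of $Y_n$, put $v=\alpha(1-\alpha)$ and $z=(s-n\alpha)/\sqrt{nv}$, so that $|z|\le\sqrt{L/v}$. Both $s/n$ and $x$ are within $O(1/L)$ of $\alpha$. In this range,
$$\mathrm{Dev}=\sqrt{v/n}\,\big(1+O(1/L)\big),\qquad d(y\|y')=\frac{(y-y')^2}{2v}\big(1+O(1/L)\big).$$
Applying (8) to $\mathrm{Bin}(n+1,x)$ gives $r_n=\Phi(z-\beta+O(L^{-1/2}))$. A shift of $O(L^{-1/2})$ in an argument of size $O(\sqrt L)$ changes $\Phi$ and $\varphi$ by bounded factors. Together with Stirling's formula, this gives, uniformly in these $s$,
$$r_n\asymp\Phi(z-\beta),\qquad1-r_n\asymp\Phi(\beta-z),\qquad\mathbb P(Y_n=s)\asymp n^{-1/2}\varphi(z).$$

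The values of $z$ are spaced $(nv)^{-1/2}$ apart, so the same observation lets us compare sums over $s$ with integrals over $z$. The contribution of these $s$ to $\mathbb E[r_n/(1-r_n)]$ is therefore at most a constant times
$$\int\varphi(z)\frac{\Phi(z-\beta)}{\Phi(\beta-z)}\,dz\ \lesssim\ \Phi\Big(-\frac\beta{\sqrt2}\Big)+e^{-\beta^2/2}\int_0^\infty(1+y)e^{-\beta y}\,dy\ \lesssim\ \frac{e^{-\beta^2/4}}\beta.$$
Here we split the integral at $z=\beta$. Below this point, the denominator is at least $1/2$. Above it, we used $\Phi(-y)\gtrsim\varphi(y)/(1+y)$ with $y=z-\beta$. Since $e^{-\beta^2/4}/\beta\asymp\omega(t)/t$, summing over $n$ proves the first claim.

If $\lambda<2$, then for large $t$ the range $|z|\le\sqrt{L/v}$ contains $[\beta/2,\beta/2+1]$, because $v\le1/4$. On this interval, $\varphi(z)\Phi(z-\beta)\gtrsim e^{-\beta^2/4}/\beta$. Hence $\mathbb E[r_n]\gtrsim\omega(t)/t$ for $L^3<n\le t/2$, which proves the second claim. ∎
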